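# HOW LARGE THE DISJUNCTIVE RANK, AND HOW SMALL THE ANTI-RANK, OF A FACET OF THE ACYCLIC COLORING POLYTOPE CAN BE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braga and Marenco studied six families of facets of the acyclic coloring polytope of an even cycle. With $n$ vertices, $k$ colors and $p=k(n+1)$ variables, the disjunctive ranks they found are $O(n+k)$ and the nonzero anti-ranks are $p-O(n)$. For even $n\ge12$ and $k\ge6$, we show that the first estimate does not extend to all facets, while the second does. We construct a facet of rank at least $6\lfloor n/6\rfloor\lfloor k/6\rfloor$, and prove that the rank of the whole polytope is exactly $k+(k-1)\lceil n/3\rceil$. Every facet of nonzero rank has anti-rank at least $p-4n-4$, although for $k=n/2$ and $3\nmid n$ some valid inequality has anti-rank $2n$. For the graph $K_{2,n-2}$ with $n$ colors we give a facet of rank $(1-o(1))p$.

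**Mathematics Subject Classification.** 90C10, 90C57, 05C15.

**Keywords.** Acyclic coloring, disjunctive rank, disjunctive anti-rank.

## 1. Introduction

A proper vertex coloring of a graph is *acyclic* if every cycle sees at least three colors. The notion goes back to Grünbaum [7]. Minimizing the number of colors is NP-hard, and the problem has applications to the estimation of sparse Hessian matrices [6].

Braga, Delle Donne and Marenco [3] gave an integer programming model for this problem and six families of facets of its polytope. Further facets, combining even cycles and cliques, appear in [5].

One way to measure the distance between a valid inequality and the linear relaxation is through the lift-and-project operator of Balas, Ceria and Cornuéjols (BCC) [1]. The *disjunctive rank* is the least number of variables whose lifting yields the inequality; see [2] for such an analysis of stable set polytopes. Braga and Marenco [4] introduced the *disjunctive anti-rank*, the largest number of variables that can be lifted without obtaining it. They studied both parameters for the six families of [3] when the graph is an even cycle. With $n$ vertices, $k$ colors and $p=k(n+1)$ variables, every rank they report is $O(n+k)$, and every nonzero anti-rank is $p-5$, $p-6$ or $p-n-1$.

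In this work we ask how far these values can move when all facets are considered. We know of no earlier results on this question. For an even cycle with $n\ge12$ and $k\ge6$ we prove the following.

- A generalization of the two-color inequalities, which have rank 2, contains facets of rank at least $6\lfloor n/6\rfloor\lfloor k/6\rfloor$ (Theorems 4.3 and 4.4).
- The least number of variables whose lifting yields the whole polytope is exactly $k+(k-1)\lceil n/3\rceil$ (Theorem 4.6). So the largest rank of a facet is $\Theta(p)$, and our construction is optimal within a factor $2+o(1)$ as $n,k\to\infty$.
- Every facet of nonzero rank has anti-rank at least $p-4n-4$, however large $k$ is (Theorem 4.7). The term $n+1$ in [4] can therefore grow by a factor of at most 4.
- The last bound fails for general valid inequalities. If $k=n/2$ and $3\nmid n$, one of them has anti-rank $2n=O(\sqrt p)$ (Theorem 4.9).

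We also obtain two results for other graphs. An anti-rank bound $p-O(n)$ holds for connected graphs of bounded degree that contain a cycle, provided the polytope has dimension $p-n$ (Theorem 4.7). On $K_{2,n-2}$ with $n$ colors, a facet can have rank $(1-o(1))p$ (Theorem 4.10).

Section 2 reviews the BCC operator, and Section 3 presents the model. Section 4 contains the results, and Section 5 lists the questions that remain.

## 2. The BCC operator

Let $L\subseteq[0,1]^p$ be a polytope and let $P$ be the convex hull of its integer points. For a set $\mathbb A$ of variables, write $P_{\mathbb A}(L)$ for the result of applying the BCC operator to each variable in $\mathbb A$. We only need the following description.

**Theorem 2.1** ([1]). $P_{\mathbb A}(L)=\operatorname{conv}\{z\in L: z_i\in\{0,1\}\text{ for all } z_i\in\mathbb A\}$.

**Definition 2.2** ([1, 4]). The *disjunctive rank* of a valid inequality for $P$ is the minimum of $|\mathbb A|$ such that the inequality is valid for $P_{\mathbb A}(L)$. If the rank is nonzero, the *disjunctive anti-rank* is the maximum of $|\mathbb A|$ such that it is not valid for $P_{\mathbb A}(L)$. The *disjunctive rank of $P$* is the minimum of $|\mathbb A|$ such that $P_{\mathbb A}(L)=P$.

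The rank of $P$ bounds the rank of every valid inequality. Let $\operatorname{frac}(z)$ be the set of variables that are fractional at $z$.

**Lemma 2.3.** *An inequality is valid for $P_{\mathbb A}(L)$ if and only if $\mathbb A$ meets $\operatorname{frac}(z)$ for every $z\in L$ violating it. The anti-rank of a valid inequality of nonzero rank is $p-\min|\operatorname{frac}(z)|$, where the minimum may be taken over the violating points or over the violating vertices of $L$.*

*Proof.* The first assertion, and the formula over points, follow from Theorem 2.1. A violating point is a convex combination of vertices of $L$ that share its 0/1 coordinates, and one of these vertices is violating. □

A *root* of a valid inequality is an integer point of $L$ that satisfies it with equality.

## 3. Integer programming formulation for acyclic coloring

Let $G=(V,E)$ be a connected simple graph with $n$ vertices, and let $\mathcal T$ be a set of $k$ colors. The model of [3] has a binary variable $x_{vc}$ indicating that $v$ receives color $c$, and a binary variable $w_c$ indicating that $c$ is available for use. Its constraints are

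$$\sum_{c\in\mathcal T}x_{vc}=1\qquad(v\in V),\tag{3.1}$$

$$x_{uc}+x_{vc}\le w_c\qquad(uv\in E,\ c\in\mathcal T),\tag{3.2}$$

$$\sum_{v\in Q}(x_{vc}+x_{vd})\le|Q|-1\qquad(Q\text{ a cycle of }G,\ c\ne d).\tag{3.3}$$

Let $p=k(n+1)$, let $L$ be the set of solutions in $[0,1]^p$, and let $P$ be its integer hull. We identify a coloring with the vector in which $w_c=1$ exactly for the colors used. To *open* a color is to set its $w$-variable to 1. The *mass* of $c$ is $\sum_v x_{vc}$.

**Unless stated otherwise, $G$ is the cycle $v_1\dots v_n$, with $n\ge12$ even, and $k\ge6$.** Indices are taken modulo $n$. The two *sides* of $G$ are its sets of odd and of even vertices. A *2-coloring* gives one color to each side, and these are the only proper colorings that are not acyclic. By (3.2), every color has mass at most $n/2$ on $L$.

We use two kinds of fractional points, adapted from Figures 9 and 6 of [4].

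**Lemma 3.1.** *The following points belong to $L\setminus P$.*

(i) *Take the 2-coloring with $d$ on the side of $v_i$ and $c$ on the other side. Open colors $e,e'\notin\{c,d\}$, possibly equal, and set*
$$x_{v_{i-1}c}=x_{v_{i-1}e}=x_{v_ic}=x_{v_id}=x_{v_{i+1}c}=x_{v_{i+1}e'}=\tfrac12 .$$

(ii) *Take a 2-coloring that avoids $c$ and gives color $d$ to two distinct vertices $u,v$. Set $x_{uc}=x_{ud}=x_{vc}=x_{vd}=w_c=\frac12$.*

| | $v_{i-2}$ | $v_{i-1}$ | $v_i$ | $v_{i+1}$ | $v_{i+2}$ | $v_{i+3}$ | $\cdots$ | $w$ |
|---|---|---|---|---|---|---|---|---|
| $c$ | 0 | ½ | ½ | ½ | 0 | 1 | $\cdots$ | 1 |
| $d$ | 1 | 0 | ½ | 0 | 1 | 0 | $\cdots$ | 1 |
| $e$ | 0 | ½ | 0 | 0 | 0 | 0 | $\cdots$ | 1 |
| $e'$ | 0 | 0 | 0 | ½ | 0 | 0 | $\cdots$ | 1 |

FIGURE 1. The point of Lemma 3.1(i), for $e\neq e'$.

*Proof.* Constraints (3.1) and (3.2) are immediate. The two original colors have total mass $n-1$, each has mass at most $n/2$, and the other colors have total mass 1. Hence (3.3) holds.

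Suppose that point (i) is a convex combination of integer solutions. Each of them is tight for (3.2) with color $c$ on both edges at $v_i$. So either $v_i$ has color $c$, or both its neighbors do. The number of vertices colored outside $\{c,d\}$ is then 2 or 0. But (3.3) is tight for $\{c,d\}$, which forces this number to be 1.

Point (ii) has $\sum_c w_c=5/2$, whereas $\sum_c w_c\ge3$ on $P$. □

## 4. Extremal disjunctive ranks and anti-ranks

### 4.1. The peak inequalities

Call $S\subseteq V$ a *peak set* if it is empty or divides the cycle into paths of odd length at least 3. Consecutive vertices of $S$ lie on opposite sides, so each side contains $|S|/2$ of them.

**Definition 4.1.** Let $\mathcal D\subseteq\mathcal T$, and let $S_c$ be a peak set for each $c\in\mathcal D$. The vertices of $S_c$ are the *peaks* of $c$. The associated *peak inequality* is

$$\sum_{c\in\mathcal D}\Big(2\sum_{v\in V}x_{vc}+\sum_{v\in S_c}x_{vc}\Big)\le2+\sum_{c\in\mathcal D}\Big(n+\frac{|S_c|}2-2\Big)w_c.\tag{4.1}$$

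With two colors and no peaks, (4.1) is twice the two-color inequality of [3]. Note that every 2-coloring with both colors in $\mathcal D$ violates (4.1) by exactly 2.

**Lemma 4.2.** *Inequality (4.1) is valid for $P$, and its rank is at most $\sum_{c\in\mathcal D}\max\{1,|S_c|\}$.*

*Proof.* Let
$$\mathbb A=\{x_{vc}:c\in\mathcal D,\ v\in S_c\}\cup\{w_c:c\in\mathcal D,\ S_c=\emptyset\}.$$
It suffices to prove (4.1) for a point $(x,w)\in L$ that is integral on $\mathbb A$. Put
$$\sigma_c=nw_c-2\sum_{v\in V}x_{vc},\qquad t_c=\sum_{v\in S_c}x_{vc}-\frac{|S_c|}2w_c .$$
Then (4.1) reads
$$\sum_{c\in\mathcal D}(\sigma_c-t_c-2w_c)\ge-2.\tag{4.2}$$

The number $\sigma_c$ is the sum of the slacks of (3.2) for color $c$. Along a path of odd length from $u$ to $v$, the alternating sum of these slacks is $w_c-x_{uc}-x_{vc}$. Therefore
$$\text{the total slack of $c$ on the path is at least }|w_c-x_{uc}-x_{vc}|.\tag{4.3}$$
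Summing over the paths between consecutive peaks gives $\sigma_c\ge2t_c$, which also holds if $S_c=\emptyset$. Thus
$$\sigma_c-t_c\ge\sigma_c/2\ge0.\tag{4.4}$$

Suppose $w_c<1$. If $S_c=\emptyset$, then $w_c=0$ and $c$ contributes 0 to (4.2). Otherwise $x_{vc}=0$ at every peak, so $t_c\le0$, and (4.3) gives $\sigma_c\ge|S_c|w_c\ge2w_c$. The contribution is again nonnegative.

Let $J=\{c\in\mathcal D:w_c=1\}$ and $j=|J|$. It remains to prove $\sum_{c\in J}(\sigma_c-t_c)\ge2(j-1)$. There are three cases.

(1) If $j\le1$, this follows from (4.4).

(2) If $j\ge3$, then (3.1) gives $\sum_{c\in J}\sigma_c\ge n(j-2)$. By (4.4), the sum in question is at least $n(j-2)/2\ge2(j-1)$.

(3) If $J=\{c,d\}$, then (3.3) gives $\sigma_c+\sigma_d\ge2$, which suffices when $t_c,t_d\le0$. Otherwise we may assume $t_c\ge1$, since $t_c$ and $t_d$ are integers. Then $\sigma_c\ge2$, and two consecutive peaks $u,v$ of $c$ have $x_{uc}=x_{vc}=1$. Both paths from $u$ to $v$ have odd length and $x_{ud}=x_{vd}=0$, so $\sigma_d\ge2$ by (4.3). Now apply (4.4). □

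We now choose the peaks. Let $h=\lfloor n/6\rfloor$ and $m=\lfloor k/6\rfloor$. Let $\mathcal D$ be the union of disjoint sets $\mathcal D_0,\dots,\mathcal D_3$ of $m$ colors each, and put

$$S_c=\emptyset\quad(c\in\mathcal D_0),\qquad S_c=\{v_i:1\le i\le6h,\ i\equiv j\ (\mathrm{mod}\ 3)\}\quad(c\in\mathcal D_j,\ j=1,2,3).\tag{4.5}$$

These are peak sets, since the paths between consecutive peaks have length 3 or $n-6h+3$. The set $\mathcal N=\mathcal T\setminus\mathcal D$ has at least $2m\ge2$ colors.

**Theorem 4.3.** *The polytope $P$ has dimension $p-n$, and the peak inequality given by (4.5) induces a facet.*

*Proof.* We use three kinds of roots.

- **(R1)** Give one side a color $c\in\mathcal D$, and color the other side from $\mathcal N$, using at least two colors.
- **(R2)** Take a 2-coloring with colors in $\mathcal D$. Choose a vertex that is not a peak of its color and recolor it from $\mathcal N$.
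- **(R3)** Let $1\le i<6h$, $v_i\in S_c$ and $v_{i+1}\in S_d$. Take the 2-coloring that gives $v_{i-1},\dots,v_{i+2}$ the colors $c,d,c,d$. Recolor these vertices $e,c,d,e$, where $e\in\mathcal N$.

In (R1), both sides of (4.1) equal $n+|S_c|/2$. In (R2), the recoloring lowers the left-hand side by 2. In (R3), it lowers the contribution of the four vertices from 8 to 6. So all these colorings are roots, and they remain roots if more colors of $\mathcal N$ are opened.

Let $\lambda x+\mu w=\lambda_0$ hold at all roots. Opening an unused color in (R2) gives $\mu_e=0$ for $e\in\mathcal N$. Varying the new color in (R2) shows that, for each $v$, the coefficient $\lambda_{ve}$ is the same for all $e\in\mathcal N$. After subtracting multiples of (3.1), we may assume it is 0.

By (R1), for every $c\in\mathcal D$ and each side $\Pi$,
$$\sum_{v\in\Pi}\lambda_{vc}+\mu_c=\lambda_0.\tag{4.6}$$
So $\lambda x+\mu w=2\lambda_0$ at every 2-coloring with colors in $\mathcal D$. It follows from (R2) that $\lambda_{vc}=\lambda_0$ for $c\in\mathcal D$ and $v\notin S_c$. Then (R3) gives
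$$\lambda_{v_ic}+\lambda_{v_{i+1}d}=3\lambda_0\qquad(1\le i<6h,\ v_i\in S_c,\ v_{i+1}\in S_d).$$

Each of $v_1,\dots,v_{6h}$ is a peak of some color. Hence all coefficients at odd peaks have a common value $\alpha$, and all those at even peaks equal $3\lambda_0-\alpha$. Comparing (4.6) for the two sides, with $c\in\mathcal D_1$, yields $\alpha=3\lambda_0/2$. Finally, (4.6) gives $\mu_c=-\frac{\lambda_0}2(n+|S_c|/2-2)$ for $c\in\mathcal D$.

The equation is thus a multiple of (4.1) taken with equality, so the roots span an affine space of dimension $p-n-1$. Opening a second color of $\mathcal D$ in (R1) gives a solution that is not a root. Both assertions follow. □

The same argument, using only (R1) and (R2), shows that the two-color inequality is a facet under our assumptions.

**Theorem 4.4.** *The disjunctive rank of the facet given by (4.5) is at least $6hm$ and at most $(6h+1)m$. In particular, it is $(\frac16+o(1))p$ as $n,k\to\infty$.*

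*Proof.* Lemma 4.2 gives the upper bound $3m\cdot2h+m$.

For the lower bound, write $\mathcal D_j=\{c^j_1,\dots,c^j_m\}$ and choose distinct colors $e_1,\dots,e_m,e'_1,\dots,e'_m\in\mathcal N$. Given $1\le i\le6h$ and $1\le t\le m$, let $j\in\{1,2,3\}$ satisfy $j\equiv i\pmod 3$. Consider the point of Lemma 3.1(i) at $v_i$ with
$$(c,d,e,e')=(c^j_t,c^0_t,e_t,e'_t).$$
The vertices $v_{i-1},v_i,v_{i+1}$ contribute 6 to the left-hand side of (4.1) in the underlying 2-coloring, and $1+\frac52+1$ at this point. So the point violates (4.1) by $\frac12$.

These $6hm$ points have pairwise disjoint sets of fractional variables. Indeed, different values of $t$ use different colors. For fixed $t$, each of $c^0_t,e_t,e'_t$ is fractional at a single vertex, which determines $i$. Two points that use the same color $c^j_t$ with $j\geq1$ have their centers at distance at least 3. Lemma 2.3 now gives the bound. □

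### 4.2. The disjunctive rank of the polytope

To see how much room Theorem 4.4 leaves, we compute the rank of $P$. We start with a sufficient condition for membership.

**Lemma 4.5.** *Let $U\subseteq V$ meet both sides and every set of three consecutive vertices. If $(x,w)\in L$, $w$ is integral, and $x_{vc}$ is integral for all $v\in U$ and $c\in\mathcal T$, then $(x,w)\in P$.*

*Proof.* It suffices to construct a random acyclic coloring in which $v$ receives $c$ with probability $x_{vc}$. The vertices of $U$ have fixed colors, and by (3.2) they cannot conflict with their neighbors. Every component of $G-U$ has one or two vertices.

Two probability distributions $\xi,\eta$ with $\xi_c+\eta_c\le1$ for all $c$ can be coupled so that their outcomes always differ. This follows from the weighted form of Hall's theorem: a single color $c$ is compatible with mass $1-\eta_c\ge\xi_c$, and a larger set of colors is compatible with mass 1. So each component has a proper random coloring with the required marginals. If the coloring of $U$ does not extend to a 2-coloring, we are done.

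Otherwise it extends to a unique 2-coloring, say with colors $c,d$. Call the other colors *extra*. Each $v\notin U$ has a neighbor in $U$, so it can only receive its color in this 2-coloring or an extra color. Let $y_v$ be the probability of the latter. By (3.3), $\sum_{v\notin U}y_v\ge1$.

We claim that each component $K$ has a proper random coloring, with the required marginals, in which an extra color appears with probability $\min\{1,\sum_{v\in K}y_v\}$. This is clear if $|K|=1$. Let $K=\{u,v\}$. If $y_u+y_v\le1$, let $u$ and $v$ receive extra colors on disjoint events. If $y_u+y_v>1$, regard $c$ and $d$ as one color. Its total probability at $u$ and $v$ is $2-y_u-y_v<1$, so the coupling above applies and proves the claim.

These probabilities sum to at least 1 over the components. We can therefore couple the components so that an extra color always appears, by placing the corresponding events consecutively around a circle of length 1. The resulting coloring is always acyclic. □

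**Theorem 4.6.** *For even $n\ge12$ and $k\ge6$, the disjunctive rank of $P$ is $k+(k-1)\lceil n/3\rceil$.*

*Proof.* Let $q=\lceil n/3\rceil$. For the upper bound, lift all $w$-variables and $k-1$ variables at each vertex of $U=\{v_1,v_4,\dots,v_{3q-2}\}$. By (3.1), Theorem 2.1 and Lemma 4.5, this yields $P$.

For the lower bound, suppose that $P_{\mathbb A}(L)=P$ and
$$|\mathbb A|\le k+(k-1)q-1=(k-1)(q+1).\tag{4.7}$$
Then $\mathbb A$ meets $\operatorname{frac}(z)$ for every point $z$ of Lemma 3.1. Define
$$F_v=\{c:x_{vc}\notin\mathbb A\},\qquad W=\{c:w_c\notin\mathbb A\},\qquad a_c=|\{v:x_{vc}\in\mathbb A\}|.$$
The colors of $F_v$ are called *free* at $v$.

*Claim 1. If $c\in W$, then $a_c\ge q+2$.*

Let $R$ be the set of vertices where $c$ is free, and let $r=|R|=n-a_c$. By Lemma 3.1(ii), distinct $u,v\in R$ on the same side satisfy $F_u\cap F_v=\{c\}$. Hence $\sum_{v\in R}(|F_v|-1)\le2(k-1)$, and
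$$|\mathbb A|\ge\sum_{v\in R}(k-|F_v|)+a_c\ge(r-2)(k-1)+n-r.$$
The last expression increases with $r$ and exceeds $(k-1)(q+1)$ at $r=q+3$. So $r\le q+2$. Every even $n\ge12$ satisfies $n\ge2q+4$, and the claim follows.

*Claim 2. If three consecutive vertices have a common free color and each has at least two free colors, then two of them have exactly two.*

Let $c$ be the common color and $v_i$ the middle vertex. By Lemma 3.1(i), for each $d\in F_{v_i}\setminus\{c\}$ one of $F_{v_{i-1}},F_{v_{i+1}}$ equals $\{c,d\}$. If $|F_{v_i}|=2$, take $v_i$ and that neighbor. Otherwise, two choices of $d$ give the two neighbors. This proves the claim.

Let $v^*$ minimize $|F_v|$. We distinguish two cases.

**Case I: $|F_{v^*}|\ge3$.** By Claim 2, no color is free at three consecutive vertices, so $a_c\ge q$ for all $c$. Counting $w_c$ for $c\notin W$, and using Claim 1 for $c\in W$, we get $|\mathbb A|\ge k(q+1)$. This contradicts (4.7).

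**Case II: $|F_{v^*}|\le2$.** Partition the cycle into paths $B_1,\dots,B_q$ such that $v^*\in B_1$ and each of $B_2,\dots,B_q$ has three vertices. Let $b_i$ be the number of variables of $\mathbb A$ at vertices of $B_i$. Let $f_i$ be the number of colors free at every vertex of $B_i$. Counting by paths,
$$|\mathbb A|=k-|W|+\sum_i b_i.$$
Now count by colors. A color outside $W$ contributes at least $q+1$ variables, less the number of paths $B_i$ throughout which it is free. A color in $W$ contributes at least $q+2$. Hence
$$|\mathbb A|\ge k(q+1)+|W|-\sum_i f_i.$$
Adding the two counts,
$$2|\mathbb A|\ge k(q+2)+\sum_i(b_i-f_i).\tag{4.8}$$

Any $v\in B_i$ gives $b_i-f_i\ge k-2|F_v|$. In particular, $b_i-f_i\ge k-2$ if $B_i$ contains a vertex with at most one free color. Suppose that $i\ge2$ and $B_i$ contains no such vertex. If $f_i=0$, then $b_i\ge k$. If $f_i>0$, Claim 2 gives $b_i\ge2k-4$ and $f_i\le2$. Either way $b_i-f_i\ge k$, since $k\ge6$.

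Thus, if $|F_{v^*}|\le1$, every term $b_i-f_i$ is at least $k-2$. If $|F_{v^*}|=2$, the first term is at least $k-4$ and the others are at least $k$. In both cases the sum is at least $(k-2)q$. Then (4.8) gives $|\mathbb A|\ge k+(k-1)q$, contradicting (4.7). □

### 4.3. The anti-rank of an arbitrary facet

The next bound does not require a description of the facets. We average a few roots so as to make room for a change at one vertex.

**Theorem 4.7.** *Let $G$ be any connected graph with maximum degree $\Delta$ that contains a cycle, and suppose $\dim P=p-n$. Every facet-inducing inequality of nonzero rank has anti-rank at least $p-\Delta^3n-2$.*

*If $G$ is an even cycle with $n\ge12$ and $k\ge6$, the dimension hypothesis holds and the anti-rank is at least $p-4n-4$.*

*Proof.* Let the inequality be $\lambda x+\mu w\le\lambda_0$. By Lemma 2.3, we need a violating point of $L$ with few fractional coordinates. For the even cycle, the dimension is given by Theorem 4.3.

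We first observe that each constraint (3.2), (3.3) or $x_{vc}\ge0$ is strict at some root. Its slack is nonconstant on the affine space $H$ defined by (3.1), which is the affine hull of $P$. If the slack vanished at all roots, it would be a positive multiple of $\lambda_0-\lambda x-\mu w$ on $H$. The inequality would then have rank zero.

**Case I: for every $v$, the coefficient $\lambda_{vc}$ does not depend on $c$.** Using (3.1), we may assume $\lambda=0$. Some $\mu_c$ is negative. Otherwise the inequality would follow from $w\le\mathbf 1$, since there is a solution with all colors open.

Take a root that uses $c$. It uses two more colors $d,e$, because $G$ contains a cycle. Give every vertex the value $\frac13$ on each of $c,d,e$, lower $w_c$ to $\frac23$, and keep the rest of $w$. This point lies in $L$, since $2|Q|/3\le|Q|-1$ for every cycle $Q$. It violates the inequality and has $3n+1$ fractional coordinates, which proves both bounds.

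**Case II: $\lambda_{vd}>\lambda_{vc}$ for some $v,c,d$.** Let $z^0$ be a root in which $v$ has color $c$. Let $\rho$ be the direction that raises $x_{vd}$ and lowers $x_{vc}$ at the same rate. The polytope $L$ is described by (3.1)–(3.3), $x\ge0$ and $w\le\mathbf 1$. Call one of these constraints *blocking* if it is tight at $z^0$ and its slack decreases along $\rho$.

Only (3.2) and (3.3) can be blocking. At most $\Delta$ constraints (3.2) are blocking, namely those for color $d$ on the edges at $v$. A blocking constraint (3.3) involves a cycle $Q\ni v$ and colors $\{d,e\}$ with $e\ne c$. In $z^0$, the path $Q-v$ then uses only $d$ and $e$, and it joins two neighbors of $v$. Its first edge determines $e$. Since $d$ and $e$ induce a forest, its ends then determine the path. So there are at most $\binom\Delta2(\Delta-1)$ such constraints.

For each blocking constraint choose a root at which it is strict. Let $\bar z$ be the average of $z^0$ and these roots. The number of roots averaged is at most
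$$1+\Delta+\binom\Delta2(\Delta-1)\le\frac{\Delta^3}2 .$$
Every constraint whose slack decreases along $\rho$ is strict at $\bar z$. So $z=\bar z+\varepsilon\rho$ lies in $L$ for small $\varepsilon>0$, and it violates the inequality.

The point $z$ has at most $\Delta^3n/2+1$ nonzero $x$-coordinates, and hence at most that many colors of positive mass. For each color of zero mass, move its $w$-variable to 0 or 1 without decreasing the violation. At most $\Delta^3n+2$ fractional coordinates remain, which proves the first bound.

Now let $G$ be the even cycle. At most one constraint (3.3) is blocking, say for $\{d,e\}$. First choose roots $z^1,z^2$ that are strict for the two constraints (3.2) at $v$ with color $d$. If no blocking constraint is tight at all of $z^0,z^1,z^2$, these three roots suffice, and $z$ has at most $3n+1$ nonzero $x$-coordinates. Otherwise each of the three colors exactly one vertex outside $\{d,e\}$. After adding the fourth root, $z$ has at most $2n+3+n$ nonzero $x$-coordinates.

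Consider the face of $L$ on which the zero $x$-coordinates of $z$ vanish. It has a violating vertex $z^*$, with at most $3n+3$ fractional $x$-coordinates. We show that $z^*$ has at most $n+1$ fractional $w$-coordinates.

At most one constraint (3.3) is tight at $z^*$. Indeed, both colors of a tight constraint have mass at least $n/2-1$, and $3(n/2-1)>n$. Suppose that more than $n+1$ colors $g$ have $0<w_g<1$. Multiply all coordinates of each such color by $1+\varepsilon\tau_g$. Preserving (3.1) and the tight constraint (3.3) imposes at most $n+1$ homogeneous equations on $\tau$, so there is a nonzero solution. Scaling preserves (3.2) and nonnegativity. The perturbed point therefore lies in $L$ for small $\varepsilon$ of either sign, which is impossible at a vertex.

Hence $|\operatorname{frac}(z^*)|\le4n+4$. □

On the even cycle, the two-color facet has anti-rank $p-n-1$ [4, Theorem 4.4], so a term linear in $n$ is necessary. At the other end, the value $p-5$ found in [4] is the largest possible.

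**Proposition 4.8.** *On the even cycle, every valid inequality of nonzero rank has anti-rank at most $p-5$.*

*Proof.* We show that a point $(x,w)\in L$ with at most four fractional coordinates lies in $P$. By (3.1), at most two vertices carry fractional variables. If two do, then $w$ is integral and Lemma 4.5 applies.

Otherwise, apply Lemma 4.5 to $(x,\mathbf 1)$ to get a random acyclic coloring with marginals $x$. At most one vertex has a random color, so each $c$ is used with probability $\max_v x_{vc}\le w_c$. Opening unused colors with suitable probabilities gives $(x,w)$. □

### 4.4. A valid inequality with small anti-rank

The proof of Theorem 4.7 uses the facet hypothesis to find suitable roots. Without this hypothesis, the anti-rank can be a vanishing fraction of $p$.

**Theorem 4.9.** *Let $n\ge14$ be even and not divisible by 3, and let $k=n/2$, so that $p=n(n+1)/2$. Some valid inequality for $P$ has anti-rank exactly $2n$.*

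*Proof.* For each $i$, take the side not containing $v_i$, delete $v_{i-1}$ and $v_{i+1}$, and add $v_i$. This gives a stable set $I_i$ of size $n/2-1$. By cyclic symmetry, every vertex lies in $n/2-1$ of these sets.

Let $\theta=1/(n/2-1)$. Index the colors as $c_i$ with $i$ odd, and define a point $z$ by
$$(x_{vc_i})_{v\in V}=\theta\,(\mathbf 1_{I_i}+\mathbf 1_{I_{i+3}}),\qquad w_{c_i}=2\theta .$$

| | $v_{i-2}$ | $v_{i-1}$ | $v_i$ | $v_{i+1}$ | $v_{i+2}$ | $v_{i+3}$ | $v_{i+4}$ | $v_{i+5}$ | $\cdots$ | $w$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $c_i$ | $\theta$ | 0 | $2\theta$ | 0 | 0 | $2\theta$ | 0 | $\theta$ | $\cdots$ | $2\theta$ |

FIGURE 2. One color of the point $z$. All omitted entries equal $\theta$.

Constraints (3.1) and (3.2) hold by construction. Every color has mass 2, so (3.3) holds too. Thus $z\in L$, and $z$ has exactly $4k=2n$ integral coordinates.

We show that $z$ is a vertex. Consider any point of $L$ at which the zero coordinates of $z$ vanish and the constraints (3.2) tight at $z$ remain tight. In color $c_i$, it has the value $w_{c_i}$ at $v_i$ and $v_{i+3}$. Along the path $v_{i+5},\dots,v_{i+n-2}$ it alternates between two values with sum $w_{c_i}$. So its $x$-vector in this color is $a_i\mathbf 1_{I_i}+a_{i+3}\mathbf 1_{I_{i+3}}$, with $w_{c_i}=a_i+a_{i+3}$. Equations (3.1) become
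$$\sum_{j=1}^n a_j\mathbf 1_{I_j}=\mathbf 1 .$$

The matrix of this system is circulant. Its eigenvalues are
$$1-\zeta-\zeta^{-1}+\sum_{j=1}^{n/2}\zeta^{2j-1}\qquad(\zeta^n=1).$$
For $\zeta=1$ and $\zeta=-1$ they equal $n/2-1$ and $3-n/2$. For all other $\zeta$ they equal $1-\zeta-\zeta^{-1}$, which vanishes only at primitive sixth roots of unity. Since $3\nmid n$, the matrix is nonsingular. So the point is $z$, and $z$ is a vertex.

Take an inequality violated by $z$ and satisfied by all other vertices of $L$. It is valid for $P$, because the integer points of $L$ are among those vertices. By Lemma 2.3, its anti-rank is $2n$. □

### 4.5. A facet of almost full rank

By Theorem 4.6, about a third of the variables always suffices on a long even cycle with many colors. This fails already for series-parallel graphs.

**Theorem 4.10.** *Let $G=K_{2,\ell}$ with $\ell\ge3$ and parts $\{a,b\}$ and $\{u_1,\dots,u_\ell\}$. Let $k=n=\ell+2$ and fix a color $c$. The inequality*

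$$\sum_{d\in\mathcal T}w_d\ge3+(\ell-2)(x_{ac}+x_{bc}-w_c)+(\ell-1)x_{u_1c}-x_{u_2c}\tag{4.9}$$

*induces a facet of $P$, and its rank is at least $(n-2)^2-\sqrt2\,n^{3/2}=(1-o(1))p$.*

*Proof.* A proper coloring of $G$ is acyclic exactly when $a$ and $b$ have different colors, or the $u_i$ have pairwise different colors.

We first check validity. If $a$ and $b$ both have color $c$, the right-hand side of (4.9) is $\ell+1$, and that many colors are used. If $u_1$ has color $c$ and $u_2$ does not, it is 4, and at least four colors are used. In every other case it is at most 3.

The following colorings are roots:

(i) the acyclic colorings in which $a$ and $b$ have color $c$;

(ii) those in which $a$ and $b$ have different colors and all $u_i$ share a third color;

(iii) the proper colorings in which $a$ and $b$ have different colors, $u_1$ has color $c$, $u_2$ has a color $d\ne c$, and every other $u_i$ has color $c$ or $d$.

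Let $\lambda x+\mu w=\lambda_0$ hold at all roots, and let $d,e\ne c$. Replace $d$ by the unused color $e$ at one vertex, using (i) for the $u_i$ and (ii) for $a,b$. This gives $\lambda_{vd}+\mu_d=\lambda_{ve}+\mu_e$ for all $v$. Making the replacement at all $u_i$ in (ii) then gives $(\ell-1)(\mu_d-\mu_e)=0$. So $\mu_d$ has a common value $\gamma$ for $d\ne c$, and by (3.1) we may assume $\lambda_{vd}=0$ for $d\ne c$.

Now (ii) gives $\lambda_0=3\gamma$ and $\lambda_{ac}=\lambda_{bc}=\gamma-\mu_c$. Then (i) gives $\mu_c=(\ell-1)\gamma$. From (iii) we get $\lambda_{u_ic}=0$ for $i\ge3$ and $\lambda_{u_1c}=-\mu_c$. Finally, (ii) with color $c$ on the $u_i$ gives $\lambda_{u_2c}=\gamma$. The equation is thus a multiple of (4.9) taken with equality. Opening an unused color at a root gives a solution that is not a root, so (4.9) induces a facet.

For the rank, color $a$ and $b$ with $c$. Give three of the $u_i$ the value $\frac12$ on each of two colors $d,e\ne c$, and give the remaining $u_i$ distinct new colors. Open exactly the $\ell$ colors that occur. This point lies in $L$, violates (4.9), and has only six fractional coordinates.

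Suppose (4.9) is valid for $P_{\mathbb A}(L)$, and let $F_i=\{d\ne c:x_{u_id}\notin\mathbb A\}$. By Lemma 2.3, each pair of colors lies in at most two of the sets $F_i$. The double counting argument of Kővári, Sós and Turán [8] gives
$$\sum_i\binom{|F_i|}2\le2\binom{k-1}2 .$$
Hence $\sum_i\max\{|F_i|-1,0\}^2\le2k^2$, and the Cauchy–Schwarz inequality yields $\sum_i|F_i|\le\ell+k\sqrt{2\ell}$. Therefore
$$|\mathbb A|\ge\ell(k-1)-\sum_i|F_i|\ge(n-2)^2-\sqrt2\,n^{3/2}.\qquad\square$$

## 5. Conclusions and open problems

For even cycles with $n\ge12$ and $k\ge6$, the six families analyzed in [4] are representative of all facets with respect to the anti-rank, but not with respect to the rank. The largest rank of a facet is $\Theta(nk)$. The smallest anti-rank of a facet of nonzero rank is $p-\Theta(n)$. In particular, when $k$ is large, the anti-rank of every such facet is within a factor $1-O(1/k)$ of $p$.

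The rank of the polytope is determined exactly, but the extremal values for single facets are determined only up to the constants in these estimates. The following questions remain.

- As $n,k\to\infty$, the largest rank of a facet on an even cycle lies between $(\frac16-o(1))p$ and $(\frac13+o(1))p$. What is the right constant?
- The smallest anti-rank of such a facet lies between $p-4(n+1)$ and $p-(n+1)$. What is its exact value?
- Can the dependence on $\Delta$ be removed from Theorem 4.7?

## References

[1] E. Balas, S. Ceria and G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Math. Program.* **58** (1993) 295–324.

[2] S. Bianchi, M. Escalante and M.S. Montelar, Lift-and-project ranks of the stable set polytope of joined a-perfect graphs. arXiv:1504.07888 (2015).

[3] M. Braga, D. Delle Donne and J. Marenco, A polyhedral study of the acyclic coloring problem. *Discrete Appl. Math.* **160** (2012) 2606–2617.

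[4] M. Braga and J. Marenco, Exploring the disjunctive rank of some facet-inducing inequalities of the acyclic coloring polytope. *RAIRO-Oper. Res.* **50** (2016) 627–644.

[5] M. Braga and J. Marenco, Facets based on cycles and cliques for the acyclic coloring polytope. *RAIRO-Oper. Res.* **54** (2020) 1863–1874.

[6] T.F. Coleman and J. Cai, The cyclic coloring problem and estimation of sparse Hessian matrices. *SIAM J. Alg. Disc. Meth.* **7** (1986) 221–235.

[7] B. Grünbaum, Acyclic colorings of planar graphs. *Israel J. Math.* **14** (1973) 390–408.

[8] T. Kővári, V.T. Sós and P. Turán, On a problem of K. Zarankiewicz. *Colloq. Math.* **3** (1954) 50–57.
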